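# Frequentist coverage of last-layer credible ellipsoids for wide Gibbs-trained neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian posterior on the last layer of a trained network, centered at that network, in Gaussian regression with known noise level. The network averages polynomially many subnetworks, whose weights are drawn from the equilibrium law of noisy gradient descent. For arbitrary bounded subnetworks and any regression function, we show that one last-layer posterior bounds the sampling error of the entire training procedure, up to a parametric remainder, in any prescribed quadratic loss at the design points. We then take ReLU subnetworks of fixed depth on a separated design, penalize their spread slightly, and enlarge their width by a bounded random factor. The credible ellipsoids, inflated by a factor arbitrarily close to one, cover the true function simultaneously in exponentially many losses that carry a fixed share of the posterior variance. Their size is near minimax over compositional classes and adapts under an excessive bias restriction. Neither sample splitting nor orthogonality of the learned features is needed.

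## 1 Introduction

Deep ReLU networks estimate a composition of smooth functions at a rate set by the dimensions of its components [1, 2, 3]. They achieve this by learning their features from the data, which also makes their uncertainty hard to quantify. Resampling requires many fits, and a posterior over all weights is expensive to explore.

A popular shortcut freezes the learned features and treats only the last layer as Bayesian [4, 5]. The resulting posterior appears to ignore the randomness of the features. Whether this matters is disputed. Calvo-Ordoñez et al. [6] enrich the last layer to recover uncertainty from earlier layers. Wilson et al. [7] find little gain from doing so, in experiments and in a random matrix analysis at initialization.

The frequentist form of the question is whether the credible sets contain the true function. In nonparametric models they need not [8], and adaptive coverage requires conditions such as polished tails or an excessive bias restriction [9, 10, 11]. Franssen and Szabó [12] proved coverage for a last-layer posterior. They assume known Sobolev smoothness and nearly orthogonal features, split the sample, and inflate the $L_2$-ball by a multiple of $\log^3 n$. Ohn [13] recently obtained honest adaptive balls from a fully Bayesian network, including for compositional functions. He adds a complexity term to the squared radius, or a Gaussian perturbation to the prior, and inflates by a constant that depends on the function class. Both works show that a radius is at least of the order of an upper bound on the error. This leaves open whether the posterior measures the error itself, and whether it shows where the error lies.

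We address these questions for wide averages of subnetworks trained to equilibrium by noisy gradient descent, with the prior variance matched to the training temperature. Our first result is a finite sample bound for any architecture of the subnetworks. In every quadratic loss at the design points, the credible radius from a single fit bounds the sampling error of the whole procedure, feature learning included. For least squares training the leading constant is one.

Our second result concerns deep ReLU subnetworks with a small spread penalty and a randomized, moderately enlarged width. Here the bias is small as well. The credible ball covers with any inflation above one, for suitable tuning constants, and without an additive correction. The same posterior gives valid error statements on exponentially many subsets of the design, and on most cells of a partition as fine as the smoothing itself.

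The main tool is a one-sample Poincaré inequality (Theorem E.2). It says that the realized Jacobian of a proximal map bounds its variance in every quadratic seminorm. For the unweighted loss, Meyer and Woodroofe [14] bounded the risk of shape restricted least squares by its degrees of freedom. Bellec [15] built confidence balls on this idea, and Bellec and Zhang [16] developed a second order Stein formula. We use the Gibbs description of wide networks from [17, 18] and the classical principle that the response of a Gibbs measure is a covariance. The degrees of freedom of the learned kernel were studied in [19], and fluctuations around the infinite width limit in [20]. Our spread penalty is that of Q-aggregation [21] and negative correlation learning [22].

Section 2 describes the procedure and states the results, and Section 3 discusses their limits. Appendix A proves them from facts about ReLU networks (Appendix B), the infinite width limit (Appendix C), general bounds on bias and posterior spread (Appendix D) and two Gaussian inequalities (Appendix E).

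## 2 Main results

We observe
$$Y_i=f_0(x_i)+Z_i,\qquad Z_i\overset{iid}{\sim}N(0,1),\quad i=1,\dots,n,$$
with deterministic $x_i\in[0,1]^d$. A known noise level has been scaled out, and random designs are treated by conditioning. We identify a function with its vector of values at the design points and write $|\cdot|$ for the Euclidean norm. Thus $|f|/\sqrt n$ is the empirical $L_2$-norm.

A *loss matrix* is a symmetric $n\times n$ matrix with $0\preceq A\preceq I$, and $|f|_A^2=f^TAf$. The coordinate projection $A_S$ onto a subset $S$ of the design measures the error on $S$. Other projections measure it in a frequency band or in a set of contrasts.

### 2.1 The last-layer posterior of a Gibbs-trained network

Let $\phi_\theta$, $\theta\in\Theta$, be a measurable family of functions, called *blocks*, and let $\pi$ be a probability measure on $\Theta$. A block may be a single neuron or a deep network. For $\nu\in[0,1)$, the network and its training loss are
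$$f_{\boldsymbol\theta}=\frac1k\sum_{j=1}^k\phi_{\theta_j},\qquad \ell(\boldsymbol\theta)=|Y-f_{\boldsymbol\theta}|^2+\frac\nu k\sum_{j=1}^k|\phi_{\theta_j}-f_{\boldsymbol\theta}|^2 .$$
Training at temperature $\gamma>0$ returns one draw from the Gibbs law
$$Q(d\boldsymbol\theta\mid Y)\propto\exp\{-k\,\ell(\boldsymbol\theta)/(2\gamma)\}\,\pi^{\otimes k}(d\boldsymbol\theta).\tag{1}$$
When $\pi$ is uniform on a cube, this is the stationary law of continuous time noisy gradient descent on $\ell$, reflected at the boundary. We denote the trained blocks by $\hat\phi_1,\dots,\hat\phi_k$ and their average by $\hat f$.

As in [12], we use the learned features to form the empirical Bayes prior
$$f=\sum_{j=1}^kc_j\hat\phi_j,\qquad c_j\overset{iid}{\sim}N\Big(0,\frac1{k\lambda}\Big),\qquad\lambda=\frac{\gamma}{1-\nu}.$$
The posterior covariance of $f$ is
$$\hat H=\hat S(\hat S+\lambda I)^{-1},\qquad \hat S=\frac1k\sum_{j=1}^k\hat\phi_j\hat\phi_j^T .$$
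Following the last-layer Laplace method [5], we center the posterior at the trained network and work with $N(\hat f,\hat H)$. For $\alpha\in(0,1)$, let $r_\alpha(A)$ be the smallest $r$ for which the ellipsoid $\{f:|f-\hat f|_A\le r\}$ has posterior mass at least $1-\alpha$.

### 2.2 Assumptions on the network

The first result requires only that the network is wide and that training has equilibrated.

**Assumption 2.1.** The trained parameters have law (1). The blocks satisfy $|\phi_\theta|\le R$ for all $\theta$, and $k\ge 8n\rho^3$, where $\rho=\max(1,R^2,R^2/\gamma)$.

To cover $f_0$ we must also control the bias. Let $\mathcal N(W,B)$ be the set of fully connected ReLU networks with $L$ hidden layers of width $W$, all weights and shifts in $[-B,B]$, and no shift in the output.

**Assumption 2.2.** Fix $d$, $L\ge2$, $q\ge1$, $p\ge2q+1$, $\zeta\in(0,1/2)$ and $\nu\in(0,1/2]$. Put $B=n^p$ and let $K$ be a positive integer.

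- For some $v\in[-1,1]^d$, the numbers $v^Tx_i$ are at mutual distance at least $n^{-q}$.
- The blocks range over $\mathcal N(W,B)$, and $\pi$ is uniform on the cube of their parameters.
- The width is $W=U\hat w$. The *pilot width* $\hat w\le n^\zeta$ is a positive integer that may depend on $Y$, and $U$ is independent of $Y$ and uniform on $\{K,\dots,2K-1\}$.
- The temperature satisfies $\gamma\le1/K$.

The design condition holds for regular grids. For an i.i.d. uniform design it holds with $q=3$, with probability at least $1-1/n$. By Lemma B.1, with $\gamma=1/K$ one can take $k$ polynomial in $n$. We measure approximation by
$$b(w)=\min\{|g-f_0|:g\in\mathcal N(w,B/2)\}.$$

### 2.3 Uncertainty quantification with the last layer

Probabilities and expectations refer to both the data and the randomness of training.

**Theorem 2.3.** *Let the blocks, $\pi$, $\gamma$ and $\nu\in[0,1)$ be deterministic, and let Assumption 2.1 hold. For every $f_0$, every loss matrix $A$ and every $t\ge1$, with probability at least $1-e^{-t}$,*
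$$(1-\nu)\max\Big\{|\hat f-E\hat f|_A,\ \big(E|\hat f-E\hat f|_A^2\big)^{1/2}\Big\}\le r_\alpha(A)+C_\alpha\sqrt t,$$
*where $C_\alpha$ depends only on $\alpha$.*

The second quantity in the maximum is what one would measure by retraining the network on many independent sets of responses. The last layer bounds it from one fit, although it holds the features fixed. On the scale of the empirical norm the remainder is $C_\alpha\sqrt{t/n}$, whatever the architecture.

The next theorem replaces $E\hat f$ by the true function.

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold. There are $c,C>0$, depending only on $\alpha,d,L,q,p,\zeta,\nu$, with the following property. Let $\delta,\eta\in(0,1)$ and $K\ge C/(\delta\eta^3)$, and let $n$ be large enough in terms of all these constants. For each $w$, fix a set $\mathcal A_w$ of at most $\exp(Kw^2\log n)$ loss matrices, and a partition $\mathcal P_w$ of the design into at most $Kw^2$ cells. Then for every $f_0$ the following hold together, with probability at least*
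$$1-\delta-P\big(b(\hat w)^2>K\hat w^2\log n\big).$$

1. *(Size.) $\ cK\hat w\sqrt{\log n}\le r_\alpha(I)\le CK\hat w\sqrt{\log n}$.*
2. *(Simultaneous coverage.) For all $A\in\mathcal A_{\hat w}$,*
$$(1-\nu)|\hat f-f_0|_A\le r_\alpha(A)+\eta\,r_\alpha(I).$$
3. *(Local coverage.) Let $J$ be the union of the cells $S\in\mathcal P_{\hat w}$ for which $|\hat f-f_0|_{A_S}>\frac{1+\eta}{1-\nu}r_\alpha(A_S)$. Then*
$$|\hat f-f_0|_{A_J}^2+\operatorname{tr}(A_J\hat H)\le\eta\operatorname{tr}\hat H .$$

Taking $A=I$ shows that the credible ball covers after inflation by $(1+\eta)/(1-\nu)$. This factor can be any number above one and does not depend on $f_0$. Likewise, all ellipsoids in the family with $r_\alpha(A)\ge\sqrt\eta\,r_\alpha(I)$ cover after inflation by $(1+\sqrt\eta)/(1-\nu)$. For large $K$ the family can include the losses on all boxes and all half-spaces. Part 3 reaches much smaller sets: the cells whose own credible balls fail carry only a small share of the uncertainty.

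### 2.4 Compositional classes and adaptation

Let $\mathcal H$ be a hierarchical composition class [2, 3]. Its members are compositions, with a bounded number of levels, of functions of $d'$ variables with bounded Hölder norm of order $s\ge1$. The pairs $(s,d')$ range over a fixed finite set, and $\beta=\min s/d'$. Apart from degenerate cases, the minimax rate is $n^{-\beta/(2\beta+1)}$.

Fan and Gu [3] prove that there is a constant $C$ such that, for all $m\ge2$, every $f_0\in\mathcal H$ is within supremum distance $Cm^{-2\beta}$ of a ReLU network of depth at most $C$, width at most $Cm$ and weights bounded by $Cm^C$. Hence for $L$, $p$ and $n$ large enough,
$$b(w)\le C_{\mathcal H}\sqrt n\,w^{-2\beta},\qquad 1\le w\le n^\zeta.\tag{2}$$

**Corollary 2.5.** *In the setting of Theorem 2.4, let $\zeta>1/(4\beta+2)$, $K\ge C_{\mathcal H}^2$ and $\hat w=\lceil(n/\log n)^{1/(4\beta+2)}\rceil$. For large $n$ and every $f_0$ satisfying (2), parts 1–3 hold with probability at least $1-\delta$, and on this event*
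$$r_\alpha(I)/\sqrt n\le CK(\log n/n)^{\beta/(2\beta+1)}.$$

When $\beta$ is unknown, we let $\hat w$ minimize
$$\min_{g\in\mathcal N(w,B/2)}|Y-g|^2+\kappa w^2\log n,\qquad 1\le w\le n^\zeta,\tag{3}$$
where $\kappa\ge1$ is large enough in terms of $d,L,p$. The corresponding oracle risk is
$$\mathcal E=\min_{w\le n^\zeta}\{b(w)^2+\kappa w^2\log n\}.$$
We use the following variant of the conditions in [10, 13].

**Definition 2.6.** The function $f_0$ satisfies the *excessive bias restriction* with constant $M$ if $b(w)^2\le Mw^2\log n$ for every $w\le n^\zeta$ such that $b(w)^2+\kappa w^2\log n\le3\mathcal E$.

**Corollary 2.7.** *In the setting of Theorem 2.4, choose $\hat w$ by (3) and let $K\ge M$. For every $f_0$ satisfying Definition 2.6, parts 1–3 and the bound $r_\alpha(I)^2\le CK^2\mathcal E$ hold with probability at least $1-\delta-C/n$.*

*Suppose that (2) holds with $\zeta>1/(4\beta+2)$. Then $\sqrt{\mathcal E/n}=O((\log n/n)^{\beta/(2\beta+1)})$. If in addition $f_0$ has a polished tail, in the sense that $b(R_0w)\le b(w)/2$ for some integer $R_0$ and all $w$, then Definition 2.6 holds for large $n$ with $M=12\kappa R_0^2$.*

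Finally, we return to the random design $L_2$-loss of [12]. Let $\hat f^F$ be the average of the trained blocks after each is clipped to $[-F,F]$.

**Corollary 2.8.** *In the setting of Theorem 2.4, let the design be i.i.d. uniform, $q=3$ and $\|f_0\|_\infty\le F$. At the cost of a further $C/n$ in probability, we also have*
$$\|\hat f^F-f_0\|_{L_2([0,1]^d)}\le C(1+F)\,r_\alpha(I)/\sqrt n .$$

## 3 Discussion

The last layer succeeds in this setting because the trained blocks vary in the directions in which new responses would move the network. At infinite width, its posterior covariance equals $1-\nu$ times the Jacobian of the whole training map, up to a term of rank one. Theorem E.2 turns this identity into a frequentist guarantee.

The results have several limits. We assume an exact draw from (1). A sampler with total variation error $\epsilon$ changes the coverage probabilities by at most $\epsilon$, but we give no bound on its running time. The required number of blocks is a large polynomial, and the adaptive pilot (3) uses global least squares fits.

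Coverage is one-sided, so the sets may be conservative. Inflation close to one is proved only for losses at the design points, and it costs a larger constant in the size. Corollary 2.8 has an unspecified constant, and we prove nothing about supremum norm bands. Our explicit compositional rates retain a logarithm, which Ohn [13] avoids for his corrected balls by using the approximation theory of [23]. We do not know whether the spread penalty or the random width can be dropped from Theorem 2.4.

## A Proof of the main results

We write $a=1-\nu$ and $\|\cdot\|_m$ for the $L_m$-norm of a random variable. Constants may change from line to line. We repeatedly use Gaussian concentration [25, Theorems 3.20 and 5.6]: if $T\ge0$ is a 1-Lipschitz function of a standard Gaussian vector, then for $t\ge1$ and $m\ge2$,
$$P\big(|T-\|T\|_2|>3\sqrt t\big)\le2e^{-t},\qquad\|T\|_m\le\|T\|_2+C\sqrt m.\tag{4}$$
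Since $\hat H\preceq I$, we can apply (4) under the posterior. For all loss matrices this gives
$$\Big|r_\alpha(A)-\sqrt{\operatorname{tr}(A\hat H)}\Big|\le C_\alpha.\tag{5}$$

### A.1 Proof of Theorem 2.3

Let $\bar f$ and $H$ be as in Lemma C.1. The map $h(z)=a\{\bar f(f_0+z)-E\bar f(Y)\}$ is the gradient of a convex function with Hessian $H(f_0+z)\preceq I$, and $Eh(Z)=0$. By Theorem E.2 and (4), with probability at least $1-Ce^{-t}$, both $|h(Z)|_A$ and its root mean square are at most $\sqrt{\operatorname{tr}(AH(Y))}+C\sqrt t$.

By Lemma C.2, with probability at least $1-3e^{-t}$,
$$|\hat f-\bar f(Y)|\le\sqrt t,\qquad \operatorname{tr}(AH(Y))\le\operatorname{tr}(A\hat H)+\sqrt t.$$
Integrating the first tail bound gives $E|\hat f-\bar f(Y)|^2\le C$, and therefore
$$|E\hat f-E\bar f(Y)|\le C.\tag{6}$$
The triangle inequality and (5) now give the assertion with probability $1-Ce^{-t}$. Replacing $t$ by $t+\log C$ completes the proof. ∎

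### A.2 Proof of Theorem 2.4

For each pair $(w,j)$, construct a trained network $\hat f_{w,j}$ with block width $jw$, independently of $U$. The procedure returns $\hat f_{\hat w,U}$. Put $\tau=Kw^2\log n$ and call $w\le n^\zeta$ *admissible* if $b(w)^2\le\tau$. We may assume $K\ge8$.

*Complexity.* Fix an admissible $w$ and let $g\in\mathcal N(w,B/2)$ attain $b(w)$. For $K\le j\le2K$, let $\mathcal N_j=\mathcal N(jw,B)$. By Lemma B.1 these sets satisfy condition (P) of Appendix D with $N=CK\tau$, so $\gamma N\le C\tau$. The same lemma gives
$$g\in\mathcal N_j,\qquad\mathcal N_j\cup(2g-\mathcal N_j)\subset\mathcal N_{j+1}.$$
Write $\bar\Gamma_j=\bar\Gamma(\mathcal N_j)$ for the complexity around $g$ defined in Appendix D. Restricting its defining maximum to point masses and using Lemma B.2 gives a lower bound, and Lemma D.3 gives an upper bound:
$$cK\tau\le\bar\Gamma_j\le CK\tau.\tag{7}$$

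*Bias.* Let $e_{w,j}=E\hat f_{w,j}-f_0$. By Lemma D.2 and (6),
$$|e_{w,j}|^2\le C(\bar\Gamma_{j+1}-\bar\Gamma_j+\tau).$$
The differences telescope, so (7) yields $K^{-1}\sum_{j=K}^{2K-1}|e_{w,j}|^2\le C\tau$. Hence all but a fraction $\delta/2$ of these $j$ satisfy
$$|e_{w,j}|^2\le C\tau/\delta.\tag{8}$$
This is a deterministic property of $(w,j)$, and $U$ is independent of $\hat w$. Thus the probability that $\hat w$ is admissible while $(\hat w,U)$ violates (8) is at most $\delta/2$.

*Union bound.* For each admissible $w$ and each $j$, we apply to the network $\hat f_{w,j}$:

- Theorem 2.3 with $t=3\tau$, for every $A\in\mathcal A_w$;
- Theorem 2.3 with $t=3\log n$, for each of the at most $n$ nonempty cells of $\mathcal P_w$;
- Lemmas C.2 and D.3 with $t=2\tau$.

Since $\tau\ge\log n$, the failure probability for one pair is at most $Cn^{-2}$. Summed over all pairs it is at most $CK/n$, which is below $\delta/2$ for large $n$. We work outside all these exceptional events, with $w=\hat w$ admissible and $e=e_{\hat w,U}$.

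*Part 1.* Lemmas C.2 and D.3 together with (7) give $cK\tau-C\tau\le\operatorname{tr}\hat H\le CK\tau$. When $K$ exceeds a constant, (5) shows that both $\operatorname{tr}\hat H$ and $r_\alpha(I)^2$ lie between constant multiples of $K\tau=K^2w^2\log n$.

*Part 2.* For $A\in\mathcal A_w$,
$$a|\hat f-f_0|_A\le r_\alpha(A)+C\sqrt\tau+|e|\le r_\alpha(A)+C(K\delta)^{-1/2}r_\alpha(I).$$
The last coefficient is at most $\eta$ by the choice of $K$.

*Part 3.* Every cell satisfies $a|\hat f-f_0|_{A_S}\le r_\alpha(A_S)+|e|_{A_S}+C\sqrt{\log n}$. For a cell in $J$ this forces $\eta\,r_\alpha(A_S)\le|e|_{A_S}+C\sqrt{\log n}$. Using the first inequality again, together with (5), we get
$$|\hat f-f_0|_{A_S}^2+\operatorname{tr}(A_S\hat H)\le C\eta^{-2}\big(|e|_{A_S}^2+\log n\big).$$
There are at most $Kw^2$ cells, so by (8) the sum over the cells in $J$ is at most $C\tau/(\delta\eta^2)$. This is at most $\eta\operatorname{tr}\hat H$ when $K\ge C/(\delta\eta^3)$. ∎

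### A.3 Proof of the corollaries

*Corollary 2.5.* By (2), $b(\hat w)^2\le C_{\mathcal H}^2n\hat w^{-4\beta}\le K\hat w^2\log n$. Now apply Theorem 2.4. ∎

*Corollary 2.7.* Apply Lemma D.1(ii) to each $\mathcal N(w,B)$, with center $f_0$ and $t=2\log n$. For large $\kappa$, with probability at least $1-C/n$,
$$2|\langle Z,g-f_0\rangle|\le\tfrac12|g-f_0|^2+\tfrac12\kappa w^2\log n$$
for all $w\le n^\zeta$ and $g\in\mathcal N(w,B)$. On this event $|Y-g|^2-|Z|^2+\kappa w^2\log n$ lies between $1/2$ and $3/2$ times $|g-f_0|^2+\kappa w^2\log n$. Therefore
$$b(\hat w)^2+\kappa\hat w^2\log n\le3\mathcal E.$$
By Definition 2.6 the pilot is admissible, and Theorem 2.4 gives the first claim.

Under (2), the width of Corollary 2.5 gives the bound on $\mathcal E$. Every $w$ considered in Definition 2.6 is then $O(n^{1/(4\beta+2)})$, so $R_0w\le n^\zeta$ for large $n$. With a polished tail,
$$b(w)^2\le3\mathcal E\le\tfrac34b(w)^2+3\kappa R_0^2w^2\log n,$$
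which gives the stated value of $M$. ∎

*Corollary 2.8.* Write $\phi^F$ for the clipped block. By Lemma B.1 and the packing argument in Lemma D.1, $\mathcal N(W,B)$ has a $2/n$-net in supremum norm with at most $\exp(CW^2\log n)$ elements. For a net element $\psi$, the variables $(\psi^F-f_0)^2(x_i)$ lie in $[0,4F^2]$. The lower tail Bernstein inequality for nonnegative variables gives
$$n\|\psi^F-f_0\|_{L_2}^2\le2|\psi^F-f_0|^2+8F^2u$$
with probability at least $1-e^{-u}$. Take a union bound, and note that clipping reduces the distance to $f_0$. With probability at least $1-1/n$,
$$n\|\phi^F-f_0\|_{L_2}^2\le C|\phi-f_0|^2+C(1+F^2)W^2\log n$$
for all $W\le n$ and $\phi\in\mathcal N(W,B)$.

On the event used in Section A.2, Lemmas C.2 and D.3 give $k^{-1}\sum_j|\hat\phi_j-f_0|^2\le CK\tau$, because $\operatorname{tr}\Sigma+|\bar f-g|^2$ equals the quantity $V$ of Lemma D.3. Average the last display over the blocks, and apply Jensen's inequality and part 1. ∎

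## B Properties of ReLU networks

Throughout this section $n$ is large and the design satisfies Assumption 2.2.

**Lemma B.1.** *Let $W\le n$. Every $\psi\in\mathcal N(W,B)$ satisfies $\|\psi\|_\infty\le n^C$ and*
$$\pi(\|\phi_\theta-\psi\|_\infty\le1/n)\ge\exp(-CW^2\log n).$$
*The classes are symmetric and increase with $W$. Moreover, $2\mathcal N(w,B/2)\subset\mathcal N(w,B)$ and $\mathcal N(W,B)+\mathcal N(w,B)\subset\mathcal N(W+w,B)$.*

*Proof.* The absolute row sums of each layer are at most $(W+d+1)B$. By induction over the $L+1$ layers, the output is bounded by $n^C$ and is $n^C$-Lipschitz in the parameters for the maximum norm. There are at most $CW^2$ parameters. Each falls within $n^{-C-1}$ of a prescribed value with probability at least $n^{-C-1}/(2B)$, which proves the mass bound. The remaining claims follow by scaling the output weights and placing networks side by side. ∎

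The construction in the next proof adapts the two-layer interpolation device of [24].

**Lemma B.2.** *Let $K\ge8$ be fixed, $w\le n^\zeta$, $Kw\le W\le2Kw$ and $g\in\mathcal N(w,B/2)$. For $n$ large in terms of $K$,*
$$E\max_{\phi\in\mathcal N(W,B)}\{2\langle Z,\phi-g\rangle-|\phi-g|^2\}\ge cW^2\log n,$$
*where $c>0$ depends only on $\zeta$.*

*Proof.* Let $m=\lfloor(W-w)/3\rfloor\ge W/6$ and $l=\lfloor n/m^2\rfloor$. For large $n$ we have $l\ge n^{1/2-\zeta}$. Order the design by $s=v^Tx$ and divide it into $m$ consecutive groups, each with at least $ml$ points. Let $S$ contain $m$ points from each group, and denote their values in group $i$ by $s_{i1},\dots,s_{im}$. We claim that, on the design, $u1_S\in\mathcal N(3m,B)$ for $0\le u\le B/2$.

Let $P_j(s)=n^q(s-s_{ij})$ on the interval spanned by group $i$, and interpolate linearly between these intervals. On the range of the design, each $P_j$ is a constant plus a linear combination of the same $2m$ units $(s-s')_+$, where $s'$ runs over the endpoints of the intervals. Since $|s|\le d$, the coefficients are at most $8dn^{2q}\le B$ in absolute value. A second layer with $3m$ units computes
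$$\sum_{j=1}^m\{(P_j+1)_+-2(P_j)_++(P_j-1)_+\}.$$
At a design point, $P_j$ is either zero or at least one in absolute value, so this sum equals $1_S$. It is nonnegative and passes unchanged through any further layers. This proves the claim, and Lemma B.1 gives $g+u1_S\in\mathcal N(W,B)$.

Now choose $m$ disjoint subsets of size $l$ in every group. Let $S$ contain the point with the largest $Z_i$ in each subset, and take $u=E\max_{i\le l}Z_i$. Then $c\sqrt{\log l}\le u\le\sqrt{2\log n}$, and
$$E\{2u\langle Z,1_S\rangle-u^2m^2\}=u^2m^2.\qquad∎$$

## C The infinite width limit

We regard $\pi$ as a measure on the block outputs $\phi\in\mathbb R^n$. For a probability measure $\mu$ with mean $f_\mu$, let
$$\mathcal L_y(\mu)=a|y-f_\mu|^2+\nu\int|y-\phi|^2\,d\mu(\phi).$$
The training loss is $\mathcal L_Y$ evaluated at the empirical measure of the blocks.

**Lemma C.1.** *For each $y$ there is a probability measure $\mu_y$, with mean $\bar f(y)$ and covariance $\Sigma(y)$, such that*
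$$\mu_y(d\phi)\propto\exp\big\{\big(\langle y-a\bar f(y),\phi\rangle-\tfrac\nu2|\phi|^2\big)/\gamma\big\}\,\pi(d\phi).\tag{9}$$
*It minimizes $\mathcal L_y(\mu)+2\gamma\,\mathrm{KL}(\mu\|\pi)$. The map $a\bar f$ is the gradient of a smooth convex function with Hessian*
$$H(y)=\Sigma(y)(\Sigma(y)+\lambda I)^{-1}\preceq I.$$

*Proof.* Let $\Lambda(u)=\gamma\log\int\exp\{(\langle u,\phi\rangle-\frac\nu2|\phi|^2)/\gamma\}\,d\pi$. This function is smooth and convex. Its gradient is the mean of the tilted measure, and its Hessian is $1/\gamma$ times the covariance.

The map $u\mapsto u+a\nabla\Lambda(u)$ is the gradient of a strongly convex function, so it has a smooth inverse $u(y)$. Let $\mu_y$ be the measure tilted by $u(y)$. Then $a\bar f(y)=y-u(y)$, which gives (9). The Jacobian of $a\bar f$ is $I-(I+\Sigma/\lambda)^{-1}=H$. It is symmetric and positive semidefinite, so $a\bar f$ is the gradient of a convex function.

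Finally, (9) gives
$$\mathcal L_y(\mu)+2\gamma\,\mathrm{KL}(\mu\|\pi)=a|f_\mu-\bar f(y)|^2+2\gamma\,\mathrm{KL}(\mu\|\mu_y)+\text{const},$$
and the right side is minimal at $\mu_y$. ∎

**Lemma C.2.** *Let Assumption 2.1 hold and $t\ge1$, and evaluate $\bar f,\Sigma,H$ at $Y$. Given $Y$, with probability at least $1-3e^{-t}$,*
$$|\hat f-\bar f|\le\sqrt t,\qquad\frac1k\sum_j|\hat\phi_j-\bar f|^2\le\operatorname{tr}\Sigma+4\sqrt t,\qquad\operatorname{tr}\hat H\le\operatorname{tr}H+1+\sqrt t,$$
*and $\operatorname{tr}(A\hat H)\ge\operatorname{tr}(AH)-\sqrt t$ for all loss matrices $A$.*

*Proof.* Complete the square in (1) and use (9). The density of $Q$ with respect to $\mu_Y^{\otimes k}$ is proportional to $\exp\{-k|f_{\boldsymbol\theta}-\bar f|^2/(2\lambda)\}$. By Jensen's inequality the normalizing constant is at least $\exp\{-\operatorname{tr}\Sigma/(2\lambda)\}\ge e^{-\rho/2}$. The density is therefore at most $e^{\rho/2}$.

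Consider $k$ i.i.d. Euclidean vectors of norm at most $R'$. By the bounded differences inequality, their average is within $R'(1+\sqrt{2u})/\sqrt k$ of its mean with probability at least $1-e^{-u}$. For $u=t+\rho/2$ we have $(1+\sqrt{2u})^2\le8\rho t$, so this distance is at most $R'\rho^{-1}\sqrt{t/n}$.

Apply this under $\mu_Y^{\otimes k}$ to $\phi$, $|\phi-\bar f|^2$ and $\phi\phi^T$, and transfer the result to $Q$. We obtain the first two claims and
$$\|\hat S-S\|_F\le\lambda\sqrt{t/n},\qquad S=\Sigma+\bar f\bar f^T.$$
The resolvent identity then gives $\|\hat H-S(S+\lambda I)^{-1}\|_F\le\sqrt{t/n}$. The matrix $S(S+\lambda I)^{-1}-H$ is positive semidefinite, with rank and norm at most one. The trace bounds follow since $\|A\|_F\le\sqrt n$. ∎

## D Bias and posterior spread for general blocks

In this section $0<\nu\le1/2$ and $\gamma\le1$. We assume that the block outputs form a compact set $\mathcal N\subset\mathbb R^n$ and that, for some $N\ge1$,
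$$\pi(|\phi-\psi|\le n^{-1/2})\ge e^{-N}\quad\text{for all }\psi\in\mathcal N.\tag{P}$$
Fix $g\in\mathcal N$, write $b=|f_0-g|$, and define
$$\Psi_z(\mu)=|z|^2-\mathcal L_{g+z}(\mu)=2\langle z,f_\mu-g\rangle-a|f_\mu-g|^2-\nu\int|\phi-g|^2d\mu.$$
Let $\Gamma(z)$ be the maximum of $\Psi_z$ over probability measures on $\mathcal N$, and put $\bar\Gamma(\mathcal N)=E\Gamma(Z)$. The point mass at $g$ shows that $\Gamma\ge0$. We will use the identity
$$\Psi_z\Big(\frac{\mu+\mu'}2\Big)=\frac{\Psi_z(\mu)+\Psi_z(\mu')}2+\frac a4|f_\mu-f_{\mu'}|^2.\tag{10}$$

**Lemma D.1.** *(i) For all $z$, $\Psi_z(\mu_{g+z})\ge\Gamma(z)-\vartheta(z)$, where $\vartheta(z)=2\gamma N+2+|z|^2/n$.*

*(ii) Fix a center $f\in\mathbb R^n$ and $t\ge1$. With probability at least $1-4e^{-t}$, we have $|Z|\le\sqrt n+3\sqrt t$ and*
$$|\langle Z,\phi-f\rangle|\le C\sqrt{N+t}\,(1+|\phi-f|)\quad\text{for all }\phi\in\mathcal N.$$

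*Proof.* (i) Let $y=g+z$ and let $\mu$ attain $\Gamma(z)$, so that $\mathcal L_y(\mu)\le|z|^2$. Draw $\psi\sim\mu$, and then draw $\phi$ from $\pi$ conditioned on $|\phi-\psi|\le n^{-1/2}$. The law $\mu'$ of $\phi$ has density at most $e^N$ with respect to $\pi$, so $\mathrm{KL}(\mu'\|\pi)\le N$.

The map $X\mapsto(a|EX|^2+\nu E|X|^2)^{1/2}$ is a norm dominated by the $L_2$-norm. Hence $\mathcal L_y(\mu')^{1/2}\le\mathcal L_y(\mu)^{1/2}+n^{-1/2}$. By Lemma C.1,
$$\mathcal L_y(\mu_y)\le\mathcal L_y(\mu')+2\gamma N\le\mathcal L_y(\mu)+\vartheta(z).$$

(ii) Take a maximal subset of $\mathcal N$ whose mutual distances exceed $2n^{-1/2}$. It is a $2n^{-1/2}$-net, and by (P) it has at most $e^N$ points. With probability at least $1-2e^{-t}$, all its points satisfy $|\langle Z,\psi-f\rangle|\le\sqrt{2(N+t)}\,|\psi-f|$. The bound on $|Z|$ follows from (4). It shows that passing from $\phi$ to the nearest net point changes the inner product by at most $2+6\sqrt t$. ∎

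The next lemma bounds the bias by the increase in complexity caused by reflecting the class about $g$.

**Lemma D.2.** *If the compact set $\mathcal N'$ contains $\mathcal N$ and $2g-\mathcal N$, then*
$$|E\bar f(Y)-f_0|^2\le C\{\bar\Gamma(\mathcal N')-\bar\Gamma(\mathcal N)+b^2+\gamma N+1\}.$$

*Proof.* Let $e(z)=\bar f(g+z)-g$ and $\mu=\mu_{g+Z}$. Let $\mu'$ be the image of $\mu_{g-Z}$ under $\phi\mapsto2g-\phi$. Then
$$\Psi_Z(\mu')=\Psi_{-Z}(\mu_{g-Z}),\qquad f_\mu-f_{\mu'}=e(Z)+e(-Z).$$
The mixture $(\mu+\mu')/2$ is supported on $\mathcal N'$. Take expectations in (10), and use Lemma D.1(i), the symmetry of $Z$ and Jensen's inequality. This gives
$$\bar\Gamma(\mathcal N')\ge\bar\Gamma(\mathcal N)-2\gamma N-3+a|Ee(Z)|^2.$$
Since $\bar f$ is $1/a$-Lipschitz and $a\ge1/2$, we have $|E\bar f(Y)-f_0|\le|Ee(Z)|+3b$. ∎

**Lemma D.3.** *We have $\bar\Gamma(\mathcal N)\le C_\nu N$. Let $V=\int|\phi-g|^2d\mu_Y$ and $t\ge1$. With probability at least $1-Ce^{-t}$,*
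$$V+\operatorname{tr}H(Y)\le C_\nu(N+t+b^2),\qquad\operatorname{tr}H(Y)\ge c\,\bar\Gamma(\mathcal N)-C(t+b^2+\gamma N).$$

*Proof.* Work on the event of Lemma D.1(ii) with center $g$. There
$$\Gamma(Z)\le\max_{\phi\in\mathcal N}\{2\langle Z,\phi-g\rangle-\nu|\phi-g|^2\}\le C_\nu(N+t),$$
and integrating over $t$ proves the first claim.

Put $z=Y-g$. On the same event $\vartheta(z)\le2\gamma N+C(t+b^2)$. Lemma D.1(i) gives $\Psi_z(\mu_Y)\ge-\vartheta(z)$, so
$$\nu V\le C\sqrt{N+t}\,(1+\sqrt V)+2b\sqrt V+\vartheta(z).$$
This proves the bound on $V$.

Let $h=a\{\bar f(f_0+Z)-g\}$ and $D=\operatorname{tr}H(Y)$. Apply Lemma E.1 with $A=I$ and $u=\mp1/2$, and then Markov's inequality. With probability at least $1-2e^{-t}$,
$$D\le2\langle Z,h\rangle+\tfrac12|h|^2+4t,\qquad 2\langle Z,h\rangle-\tfrac12|h|^2\le3D+4t.$$
The first inequality proves the upper bound on $D$, because $|h|^2\le V$ and $|\langle Z,h\rangle|\le C\sqrt{N+t}\,(1+\sqrt V)$. The second gives
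$$a\{\Gamma(z)-\vartheta(z)\}\le a\Psi_z(\mu_Y)\le2\langle z,h\rangle-|h|^2\le3D+4t+2b^2.\tag{11}$$

It remains to compare $\Gamma(z)$ with $\bar\Gamma(\mathcal N)$. If $\mu$ attains $\Gamma(z_1)$, then (10) with the point mass at $g$ gives $|f_\mu-g|\le2\sqrt{\Gamma(z_1)}$. Hence
$$\Gamma(z_1)-\Gamma(z_2)\le4|z_1-z_2|\sqrt{\Gamma(z_1)},$$
so $\sqrt\Gamma$ is 4-Lipschitz. By (4), $\sqrt{\Gamma(z)}\ge\sqrt{\bar\Gamma(\mathcal N)}-12\sqrt t-4b$ with probability at least $1-2e^{-t}$. Substituting in (11) proves the lower bound. ∎

## E A one-sample Poincaré inequality

Let $G:\mathbb R^n\to\mathbb R$ be twice continuously differentiable with $0\preceq\nabla^2G\preceq I$. Let $h=\nabla G$, let $A$ be a loss matrix, and put $D_A=\operatorname{tr}(A\nabla^2G(Z))$. We begin with an exponential form of Stein's identity, obtained by a Gaussian change of variables of the kind studied in [26].

**Lemma E.1.** *For $|u|\le1/2$,*
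$$E\exp\big\{u\langle Z,Ah(Z)\rangle-\tfrac12u^2|h(Z)|_A^2-(u+u^2)D_A\big\}\le1.$$

*Proof.* The map $T(z)=z-uAh(z)$ is injective because $uAh$ is a contraction. The eigenvalues of $A\nabla^2G$ lie in $[0,1]$, and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. Therefore $\det\nabla T(Z)\ge\exp\{-(u+u^2)D_A\}$.

For the standard normal density $\varphi$, a change of variables gives $\int\varphi(T(z))\det\nabla T(z)\,dz\le1$. Expanding $\varphi(T(z))/\varphi(z)$ and using $|Ah|\le|h|_A$ completes the proof. ∎

**Theorem E.2.** *Suppose that $Eh(Z)=0$, and let $s^2=E|h(Z)|_A^2$. There is a universal constant $C$ such that for all $t\ge1$,*
$$P\big(s>\sqrt{D_A}+C\sqrt t\big)\le Ce^{-t}.$$

The Gaussian Poincaré inequality gives $s^2\le ED_A$, and the theorem replaces this expectation by one realization. The coefficient of $\sqrt{D_A}$ cannot be lowered, since $s^2=D_A$ when $h$ is an orthogonal projection.

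*Proof.* We may assume $s\ge3\sqrt t$.

*Step 1: resampling along $A$.* Let $\xi,\xi'$ be independent standard Gaussian vectors, and set
$$Z=(I-A/2)^{1/2}\xi+(A/2)^{1/2}\xi',\qquad Z'=(I-A/2)^{1/2}\xi-(A/2)^{1/2}\xi'.$$
Both vectors are standard Gaussian, with cross-covariance $I-A$. Thus $Z'=(I-A)Z+\chi$, where $\chi\sim N(0,2A-A^2)$ is independent of $Z$.

Write $h=h(Z)$ and $h'=h(Z')$. A convex function with 1-Lipschitz gradient satisfies [27, Theorem 2.1.5]
$$G(Z')\ge G(Z)+\langle h,Z'-Z\rangle+\tfrac12|h-h'|^2.$$
Rearranging gives
$$\langle Z,Ah\rangle\ge\tfrac12|h-h'|^2+\{G(Z)-G(Z')\}+\langle h,\chi\rangle.\tag{12}$$

*Step 2: the first term dominates the variance.* Rotate coordinates so that $A=\operatorname{diag}(A_1,\dots,A_n)$. Expand $G=\sum_\omega c_\omega\mathsf H_\omega$ in orthonormal Hermite polynomials. The coefficients of degree one vanish because $Eh=0$. We use the standard identities
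$$\partial_i\mathsf H_\omega=\sqrt{\omega_i}\,\mathsf H_{\omega-e_i},\qquad E\,\mathsf H_\omega(Z)\mathsf H_{\omega'}(Z')=1_{\{\omega=\omega'\}}\prod_i(1-A_i)^{\omega_i}.$$
For a multi-index $\omega$ of degree $m\ge2$, list its coordinates with multiplicity as $i_1,\dots,i_m$. Its contributions to $s^2$ and to $\frac12E|h-h'|^2$ are, respectively,
$$c_\omega^2\sum_{j=1}^mA_{i_j}\qquad\text{and}\qquad c_\omega^2\sum_{j=1}^m\Big(1-\prod_{l\ne j}(1-A_{i_l})\Big).$$
With indices read cyclically, the $j$th term of the second sum is at least $A_{i_{j+1}}$. Hence $\frac12E|h-h'|^2\ge s^2$.

The quantity $|h-h'|$ is 2-Lipschitz in $(\xi,\xi')$. By (4), with probability at least $1-2e^{-t}$,
$$\tfrac12|h-h'|^2\ge s^2-Cs\sqrt t.$$

*Step 3: the other terms are small.* By (4), $|h|_A\le2s$ with probability at least $1-2e^{-t}$. Given $Z$, the variable $\langle h,\chi\rangle$ is centered Gaussian with variance at most $2|h|_A^2$. So $\langle h,\chi\rangle\ge-4s\sqrt t$ outside a further event of probability $e^{-t}$.

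The difference $\Delta=G(Z)-G(Z')$ is odd in $\xi'$, so it has mean zero given $\xi$. Its gradient in $\xi'$ is $(A/2)^{1/2}(h+h')$. The Maurey–Pisier inequality [28, Theorem 2.2] implies that $\|F-EF\|_m\le C\sqrt m\,\||\nabla F|\|_m$ for smooth functions $F$ of a standard Gaussian vector. Apply it conditionally on $\xi$, integrate, and use (4):
$$\|\Delta\|_m\le C\sqrt m\,\big\||h|_A\big\|_m\le C\sqrt m\,(s+\sqrt m).$$
Markov's inequality with $m=2t$ gives $|\Delta|\le Cs\sqrt t$ with probability at least $1-e^{-t}$. We conclude from (12) that, with probability at least $1-Ce^{-t}$,
$$\langle Z,Ah\rangle\ge s^2-Cs\sqrt t.\tag{13}$$

*Step 4: passing to the Jacobian.* Apply Lemma E.1 with the deterministic value $u=\sqrt t/s\le1/3$. On the event $|h|_A\le2s$, and outside an event of probability $e^{-t}$,
$$\langle Z,Ah\rangle\le(1+u)D_A+\tfrac u2|h|_A^2+t/u\le(1+u)D_A+3s\sqrt t.$$
Combine this with (13) and use $s^2/(1+u)\ge s^2-s\sqrt t$. We obtain $s^2\le D_A+Cs\sqrt t$, and therefore $s\le\sqrt{D_A}+C\sqrt t$. ∎
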